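# Tracking the Optimal Schedule under Stationary Uncertainty: A Tight Doubly Logarithmic Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Negi proved that a greedy primal-dual scheduler comes arbitrarily close to the optimum whenever the empirical network parameters converge, however slowly. We determine how closely any scheduler can follow the optimum for these empirical parameters. We assume that the network state is stationary and that the objective is a smooth convex function of time averages. No mixing condition is imposed. Weight the expected optimality gap in slot $t$ by $1/t$ and sum up to slot $T$. For normalized networks with $M$ states and fixed curvature, the minimax value of this sum is $\Theta(\log\log\min\{M,T\})$. The lower bound holds with eight links for every single schedule, even one chosen with knowledge of the future. With a slowly growing number of links, it holds for causal schedulers that know the input law and the evaluation time. The greedy algorithm attains the bound. In the worst case over networks, an expected gap $\eta$ persists for $\Theta(\eta^{-1}\log\eta^{-1})$ doublings of time.

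## I. Introduction

A wireless scheduler must act before the statistics of traffic and fading have settled. Li and Negi [1] showed that a greedy primal-dual rule copes with this under the strong law of large numbers (SLLN) alone. Their rule extends max-weight scheduling [2] and is related to the algorithm of Stolyar [3]. They also suggested that it *tracks* the parameters while these are still converging, and that online rules of this kind scale well when there are exponentially many network states. Their theorems are asymptotic and quantify neither property. This paper asks how strong such a guarantee can be.

The known rates for stochastic inputs rest on independence or mixing. For i.i.d. states and smooth objectives, Neely proved that the running-average Frank–Wolfe scheduler has gap $O(\log t/t)$ [4]. He also proved a matching converse for schedulers that do not know the statistics [5]. Regret bounds for online allocation with ergodic inputs [6], [7] are expressed through mixing coefficients. Universal scheduling [8] allows arbitrary inputs, but compares with a lookahead policy of fixed frame length.

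Ergodic averages can converge arbitrarily slowly [9], so without mixing there is no uniform rate of convergence to the limiting optimum. Tracking, however, concerns the optimum for the parameters observed *so far*. For every stationary input, we show that the greedy algorithm's gap to this moving optimum is summable over doublings of time. With $M$ states and $T$ slots, the sum is $O(\log\log\min\{M,T\})$.

Our main result is that this order cannot be improved. One of our examples has only eight links, so the dependence on the number of states remains when the number of queues is fixed. The results also give a counterpart of [4], [5]. With i.i.d. states, accuracy $\eta$ takes on the order of $\eta^{-1}\log\eta^{-1}$ slots. With stationary states, it takes that many doublings of time in the worst case.

Two ideas come from selective prediction [10], [11], [12]. The first is to telescope an optimal value across dyadic time scales. Qiao and Valiant [12] use it to obtain a $\log\log/\log$ upper bound for selective learning. Together with the frame argument of [8], it would suffice for the $\log\log T$ part of our upper bound. The second is to use a random walk across time scales as a hard input [11].

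Our lower bound uses the transience of such a walk to force a different hard subproblem at each scale. Our horizon-independent upper bound rests on a pathwise inequality for the greedy algorithm that is quadratic in the input fluctuations. It is in the spirit of the square function inequalities of ergodic theory [13].

Section II gives the model and Section III the algorithm. Section IV proves the upper bounds and Section V the lower bounds. Section VI concludes.

## II. Network Model and Problem Formulation

Throughout, $\|\cdot\|$ is the Euclidean norm, and $c,C$ are positive absolute constants.

### A. Queueing Network

In slot $t$ the scheduler observes a state $m(t)\in\{1,\dots,M\}$, which includes the arrivals in that slot. Each state $m$ has finitely many modes, and each mode has an *outcome vector* in $\mathbb R^d$. A typical outcome lists the power spent and, for each link, arrivals minus service. Service means offered service, as in the static problem of [1], and does not require a nonempty queue.

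Let $\mathcal X_m$ be the set of outcomes in state $m$. The scheduler picks $v(t)\in\mathcal X_{m(t)}$, and we write
$$\bar v(t)=\frac1t\sum_{\tau=1}^t v(\tau),\qquad \bar v(0)=0.$$
For an interval $I$ of slots, $\pi_I$ is the empirical distribution of the states on $I$. We put $\pi(t)=\pi_{\{1,\dots,t\}}$.

A scheduler is *causal* if its decisions do not depend on future states. It is *anytime* if one schedule is evaluated at all times $t$. Otherwise it may use a separate schedule for each evaluation time. Schedulers may randomize and may know the input law. The greedy algorithm is both causal and anytime, whereas each of our lower bounds needs only one of these properties.

### B. Optimization Problem

For a state distribution $\pi$, let
$$V(\pi)=\min\Big\{F\Big(\sum_m\pi_mv_m\Big):\ v_m\in\operatorname{conv}\mathcal X_m\Big\}.$$
This is the problem of [1] for objectives that depend on the schedule through time averages. It covers the power and rate examples there, but not an arbitrary dependence on the uncertain parameters.

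**Assumption 1.** All outcomes have norm at most $1$. The function $F:\mathbb R^d\to\mathbb R$ is convex and its gradient is $\kappa$-Lipschitz, with $\kappa\ge1$. Also, $\max V-\min V\le1$.

The two bounds by $1$ only fix the units. The function $V$ is convex, because the feasible pairs $(\pi,\sum_m\pi_mv_m)$ form a convex set.

Define the *tracking error* and its total on a logarithmic time axis by
$$\Delta(t)=F(\bar v(t))-V(\pi(t))\ge0,\qquad R(T)=\sum_{t=1}^T\frac{\mathbb E\min\{1,\Delta(t)\}}{t}.$$
The trivial bound is $R(T)\le1+\ln T$. We call the set of slots $(2^j,2^{j+1}]$ *epoch $j$*, and let $e_j$ be the maximum of $\mathbb E\Delta(t)$ over this epoch.

For a stationary input with marginal $\pi$, Jensen's inequality gives $\mathbb EV(\pi(t))\ge V(\pi)$. Lower bounds on $\mathbb E\Delta(t)$ therefore also apply to the expected gap to the limiting optimum.

## III. Scheduling Algorithm

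### A. Algorithm Description

**Algorithm 1** (greedy primal-dual scheduling [1]). In slot $t$, compute the price $\lambda_t=\nabla F(\bar v(t-1))$ and choose any
$$v(t)\in\arg\min_{v\in\mathcal X_{m(t)}}\lambda_t\cdot v.$$

To obtain the quadratically penalized problem of [1], consider a mode with power $p$ and constraint increment $h\in\mathbb R^n$. Give it the outcomes $(p,h+u)$, one for each slack vector $u\in\{\epsilon,z_{\max}\}^n$, and take
$$F(p,y)=p+\tfrac\beta2\|y\|^2.\tag{1}$$
The minimization then separates into the choice of a mode and the choice of $u$. These are the two steps in [1], with the state frequency dropped as a common factor from the first.

### B. Price Dynamics

Let $F^*$ be the convex conjugate of $F$, and define
$$\psi_m(\lambda)=\min_{v\in\mathcal X_m}\lambda\cdot v,\qquad \phi_m=\psi_m-F^*.$$
Write $\psi_\pi$ and $\phi_\pi$ for their averages under $\pi$. Each $\psi_m$ is $1$-Lipschitz. Fenchel's inequality gives
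$$\phi_\pi(\lambda)\le V(\pi)\quad\text{for all }\lambda.\tag{2}$$

**Lemma 1.** On every sample path, Algorithm 1 satisfies
$$tF(\bar v(t))\le(t-1)F(\bar v(t-1))+\phi_{m(t)}(\lambda_t)+2\kappa/t.\tag{3}$$
Moreover, for $s<s'$,
$$(s'-1)\|\lambda_{s'}-\lambda_s\|^2\le2\kappa\sum_{\tau=s}^{s'-1}\Big[\phi_{m(\tau)}(\lambda_\tau)-\phi_{m(\tau)}(\lambda_s)+\frac{2\kappa}\tau\Big].\tag{4}$$

*Proof.* The step $\bar v(t)-\bar v(t-1)=(v(t)-\bar v(t-1))/t$ has norm at most $2/t$. By smoothness,
$$tF(\bar v(t))\le tF(\bar v(t-1))+\lambda_t\cdot(v(t)-\bar v(t-1))+2\kappa/t.$$
Now $\lambda_t\cdot v(t)=\psi_{m(t)}(\lambda_t)$ and $F(\bar v(t-1))-\lambda_t\cdot\bar v(t-1)=-F^*(\lambda_t)$. This proves (3).

For (4), let
$$\Gamma(t)=t\,[F(\bar v(t))+F^*(\lambda_s)-\lambda_s\cdot\bar v(t)].$$
Then $\Gamma(s-1)=0$. By (3) and $\lambda_s\cdot v(\tau)\ge\psi_{m(\tau)}(\lambda_s)$, the increment $\Gamma(\tau)-\Gamma(\tau-1)$ is at most the summand in (4). Finally, a convex function with $\kappa$-Lipschitz gradient satisfies [14, Thm. 2.1.5]
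$$F(x')-F(x)-\nabla F(x)\cdot(x'-x)\ge\|\nabla F(x')-\nabla F(x)\|^2/(2\kappa).$$
Hence $\Gamma(s'-1)\ge(s'-1)\|\lambda_{s'}-\lambda_s\|^2/(2\kappa)$. ∎

## IV. Optimality Proof

By (3), it suffices to bound the sum of the dual values $\phi_{m(\tau)}(\lambda_\tau)$. We do this first on one block of slots, and then add the blocks.

### A. Block Estimates

Let $\mathcal B=\{t_0+1,\dots,t_0+B\}$, with $t_0\ge1$ and $B=2^b$. Its *dyadic intervals* are $\mathcal B$ itself and the intervals obtained by repeated halving. For a dyadic interval $I$ with halves $I'$ and $I''$, put
$$\nu_I=\tfrac12|I|\,\|\pi_{I'}-\pi_{I''}\|_1,\qquad Z_i=\sum_{|I|=2^i}\nu_I^2,\qquad S=\sum_{i=1}^b\sqrt{Z_i}.$$
Thus $S$ measures how unevenly the states are spread over the block.

**Lemma 2.** On every sample path, Algorithm 1 satisfies
$$\sum_{\tau\in\mathcal B}\phi_{m(\tau)}(\lambda_\tau)\le BV(\pi_{\mathcal B})+\frac{\kappa}{t_0}\,(10S^2+2B).$$

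The idea is as follows. The sum can exceed $BV(\pi_{\mathcal B})$ only if the price moves in step with the state. By (4), any movement of the price is caused either by fluctuation of the state or by dual suboptimality. The second cause lowers the sum by enough to pay for itself, so only a term quadratic in $S$ remains. The full proof is in the Appendix.

**Lemma 3.** For a stationary input there are numbers $\Theta_b\in[0,4]$ such that $\mathbb ES^2\le4B^2\Theta_b$ for every block of length $B=2^b$. They satisfy
$$\sum_{b:\,2^b\le T}\Theta_b\le8\mu,\qquad\text{where }\mu=\ln\min\{M,T\}.$$

*Proof.* For $|I|=2^i$, let $\theta_i=\mathbb E\nu_I^2/|I|^2\le1$, and let $H_i$ be the expected entropy of $\pi_I$ in nats. By stationarity these depend only on $i$.

The entropy of $\pi_I$, minus the mean entropy of its two halves, equals the mean relative entropy of the halves with respect to $\pi_I$. By Pinsker's inequality this is at least $\|\pi_{I'}-\pi_{I''}\|_1^2/8$. Hence $\theta_i\le2(H_i-H_{i-1})$. Since $H_0=0$ and $H_i\le\ln\min\{M,2^i\}$, we get $\sum_{2^i\le T}\theta_i\le2\mu$.

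Put $\Theta_b=\sum_{i=1}^b2^{(i-b)/2}\theta_i$. Because $\sum_{i\ge0}2^{-i/2}<4$, both bounds on $\Theta_b$ follow. By Cauchy–Schwarz and $\mathbb EZ_i=2^{b+i}\theta_i$,
$$\mathbb ES^2\le4\sum_{i=1}^b2^{(b-i)/2}\,\mathbb EZ_i=4B^2\Theta_b.\qquad∎$$

### B. Tracking Proof

**Theorem 1** (tracking). Under Assumption 1, Algorithm 1 has the following properties for every stationary input.

1. For all $T$,
$$R(T)\le1+\sum_{j:\,2^j<T}\min\{1,e_j\}\le C\ln\big(2\kappa(1+\ln\min\{M,T\})\big).$$
2. For $0<\eta\le1/2$, at most $C\eta^{-1}\ln(\kappa/\eta)$ epochs, over all time, have $e_j>\eta$.

*Proof.* Let $V_b=\mathbb EV(\pi(2^b))$. By convexity and stationarity, $V_b$ is nonincreasing. Its total decrease is at most $1$, so
$$\sum_{j\ge i}(V_{j-i}-V_{j+1})\le i+1.\tag{5}$$

Fix an integer $k\ge1$ with $2^k\ge\kappa$, and let $t$ lie in epoch $j\ge k$. Partition $\{1,\dots,t\}$ into blocks as follows.

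- The first $2^k$ slots are single blocks.
- For $k\le i<j$, epoch $i$ is cut into blocks of length $2^{i-k}$.
- The interval $(2^j,t]$ is cut into blocks of length $2^{j-k}$, followed by blocks whose lengths are distinct smaller powers of two.

The fraction of slots in blocks of length $2^b$ is $\omega_b\le3\cdot2^{b+k-j}$, and $\sum_{b\le j-k}\omega_b=1$.

Apply (2) to the first $2^k$ slots, and Lemmas 2 and 3 to the other blocks. Each of those has $t_0\ge2^kB$, so in particular $2\kappa B/t_0\le\sum_{\tau\in\mathcal B}4\kappa/\tau$. Summing (3) gives
$$\mathbb EF(\bar v(t))\le\sum_{b\le j-k}\omega_b\big(V_b+40\kappa2^{-k}\Theta_b\big)+6\kappa(j+2)2^{-j}.\tag{6}$$

Next, cut $(t,2^{j+1}]$ into blocks of distinct lengths $2^b$ with $b<j$. By convexity and stationarity, $2^{j+1}V_{j+1}$ is at most $t\,\mathbb EV(\pi(t))$ plus the sum of $2^bV_b$ over these blocks. Therefore
$$\mathbb EV(\pi(t))\ge V_{j+1}-\sum_{b<j}2^{b-j}(V_b-V_{j+1}).\tag{7}$$

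Subtracting (7) from (6) yields $e_j\le\alpha_j+\alpha'_j$, where
$$\alpha_j=3\sum_{i=0}^{j-k}2^{-i}(V_{j-k-i}-V_{j+1})+\sum_{i=1}^j2^{-i}(V_{j-i}-V_{j+1})+6\kappa(j+2)2^{-j},$$
$$\alpha'_j=120\,\kappa2^{-k}\sum_{i=0}^{j-k}2^{-i}\Theta_{j-k-i}.$$
By (5) and Lemma 3,
$$\sum_{j\ge k}\alpha_j\le18k+51,\qquad\alpha'_j\le960\,\kappa2^{-k},\qquad\sum_{j\ge k,\ 2^j<T}\alpha'_j\le1920\,\kappa\mu2^{-k}.$$

For part 1, take $k=\lceil\log_2(2\kappa(1+\mu))\rceil$ and bound each of the first $k$ epochs by $1$. The first inequality in part 1 holds because $\sum 1/t\le1$ on each epoch.

For part 2, take $k=\lceil\log_2(1920\kappa/\eta)\rceil$. An epoch $j\ge k$ with $e_j>\eta$ then has $\alpha_j>\eta/2$. So at most $k+2(18k+51)/\eta$ epochs have $e_j>\eta$. ∎

### C. Feasibility Proof

The dependence on $\kappa$ is logarithmic, so a large penalty costs little. Consider power minimization with powers in $[0,1]$. Let $f(t)$ and $h(t)$ be the average power and the average constraint increment. Fix $\epsilon\ge0$, and let $f^\star(t)$ be the least average power subject to $h\preceq-\epsilon\mathbf 1$ at the frequencies $\pi(t)$.

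**Corollary 1** (constraints). Suppose the input is stationary and each state on its own admits a mixture of modes with $h\preceq-\epsilon\mathbf 1$. Let $z_{\max}$ bound all entries of $-h$, and let $G\ge1$ bound the norms of the outcomes $(p,h+u)$. For $T\ge3$, Algorithm 1 with objective (1) and $\beta=\ln^2T$ satisfies
$$\sum_{t=1}^T\frac1t\,\mathbb E\big[(f(t)-f^\star(t))^++\|h(t)^+\|\big]\le C(G+\ln\ln T).\tag{8}$$

*Proof.* The hypotheses give $0\le V\le1$ and $V(\pi(t))\le f^\star(t)$. After rescaling the outcomes by $1/G$, Assumption 1 holds with $\kappa=\beta G^2$. Since $(f(t)-f^\star(t))^+\le\min\{1,\Delta(t)\}$, Theorem 1 bounds the first term.

By (2) and (3), $F(\bar v(t))\le1+2\kappa(1+\ln t)/t$. The slacks are nonnegative, so
$$\|h(t)^+\|^2\le2/\beta+4G^2(1+\ln t)/t.$$
The second term therefore contributes $O(G)$. ∎

## V. Lower Bounds

A subproblem on a single time scale can force an error $r$ for about $\log(1/r)$ epochs. We need to place about $1/r$ such subproblems in one stationary input with bounded outcomes, while preventing the scheduler from switching to an easier one. A random walk in three dimensions achieves this. It moves the optimal price to a new location at each scale, and only the intended subproblem is cheap there.

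### A. Construction

Fix an integer $q\ge24$ and put
$$\rho=2^{-q},\qquad r=\rho^2/2,\qquad K=\rho^{-2},\qquad\Lambda=K/256.$$
There are $\Lambda$ *levels*. Given a positive integer $A_1$, their time scales are
$$L_j=6KA_j,\qquad A_{j+1}=KL_j\qquad(1\le j\le\Lambda).$$
Let $U$ be uniform on $\{0,\dots,A_{\Lambda+1}-1\}$, and define the clock $U_t=U+t-1$.

**The walk.** Number the six signed unit coordinate vectors of $\mathbb R^3$ from $0$ to $5$. Let $\delta_j(t)$ be the one numbered $\lfloor U_t/A_j\rfloor\bmod6$. For fixed $t$ these vectors are independent and uniform. In each slot define
$$z_\Lambda=0,\qquad z_{j-1}=\begin{cases}z_j+\rho\,\delta_j&\text{if }\|z_j\|<1/8,\\ z_j&\text{otherwise.}\end{cases}$$
All the $z_j$ lie in $\rho\mathbb Z^3$ and have norm at most $1/6$. Level $j$ is *open* in a slot if $z_j\ne z_i$ for all $i>j$. Level $\Lambda$ is always open. Distinct open levels have sites at distance at least $\rho$.

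**The modes.** Outcomes have the form $(p,y,w)$, and
$$F(p,y,w)=p+\tfrac12\|y\|^2+\tfrac12\|w\|^2.$$
Each open level $j$ offers the *regular* modes
$$\big(\tfrac12\|z_j\|^2,\ 2z_0-z_j,\ w\big),\qquad w\in\mathcal W_j(t),$$
and one *neutral* mode $\big(\tfrac12\|z_j\|^2+r,\ 2z_0-z_j,\ 0\big)$.

Frame $b$ of level $j$ consists of the slots with $\lfloor U_t/(2L_j)\rfloor=b$. A complete frame has two halves of length $L_j$. We use two choices of the sets $\mathcal W_j(t)$.

- **Network A.** Here $w$ is a scalar. The set is $\{1/2\}$ in the first half of each frame and $\{-1/2\}$ in the second.
- **Network B.** Here $w\in\mathbb R^N$ with $N=1/\rho$. Frame $b$ uses the unit coordinate vector $\mathbf e=\mathbf e_{b\bmod N}$. The set is $\{\pm\mathbf e/2\}$ in the first half and $\{\xi_{j,b}\mathbf e/2\}$ in the second. The $\xi_{j,b}$ are independent fair signs, independent of $U$.

**The states.** For each level, the state records $\delta_j$ and the current half of the frame. In Network B it also records $b\bmod N$ and, during the second half only, $\xi_{j,b}$. The networks thus have $12^\Lambda$ and $(18N)^\Lambda$ states.

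Successive clock periods of length $A_{\Lambda+1}$ carry i.i.d. strings of states, and the phase is uniform. So the input is stationary and obeys the SLLN. Neither the network nor the limiting frequencies depend on $A_1$.

All outcomes have norm at most $1$, and $0\le F\le1$ on their convex hull. Thus Assumption 1 holds with $\kappa=1$, and $\Delta(t)\le1$.

**The links.** Represent each coordinate $x$ of $(y,w)$ by two links, each with one unit of arrivals per slot, served at rates $1-x$ and $1+x$. Then $F$ equals the average power plus $\frac12\|h^+\|^2$. This is (1) with $\beta=1$ and $\epsilon=0$, minimized over the average slack. Network A has eight links and Network B has $2N+6$.

### B. Lower Bound Proof

Fix a level $j$ and write $L=L_j$. Call a slot a *deviation* if the mode used is not a regular mode of level $j$. Let $D(t)$ be the number of deviations up to slot $t$, and let $W(t)$ be the sum of the $w$-components up to slot $t$.

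**Lemma 4.** In either network there is an event $\Omega_j$, determined by $U$ and of probability at least $1/5$, on which every schedule satisfies
$$\Delta(t)\ge\frac{rD(t)}t+\frac{\|W(t)\|^2}{2t^2}-\frac{8rL}t\qquad(L\le t\le L/\rho).\tag{9}$$

*Proof.* Let $\Omega_j$ be the event that level $j$ is open in slot $1$ and that $U\bmod A_{j+1}<A_{j+1}/2$. These two conditions are independent, and the second has probability $1/2$.

Simple random walk on $\mathbb Z^3$ never returns to its start with probability greater than $0.65$ [15]. By time reversal, it is at a previously unvisited site at any given step with at least this probability. By Doob's inequality, our walk is stopped with probability at most $64\Lambda\rho^2=1/4$. Hence $\mathbb P(\Omega_j)\ge(0.65-0.25)/2=1/5$.

On $\Omega_j$, the steps $\delta_i$ with $i>j$ are constant during the first $L/\rho\le A_{j+1}/2$ slots. So level $j$ stays open, and its site $z=z_j$ stays fixed.

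Over any aligned clock interval of length $6A_j$, the average of $z_0$ equals $z_j$. This follows by induction on $j$, since each of the six steps is used equally long. Let $z+\zeta$ be the average of $z_0$ over the first $t$ slots. At most $12A_j$ of these slots lie outside complete aligned intervals, and $\|z_0-z\|\le1/3$. Thus $\|\zeta\|\le4A_j/t\le\rho^2$. Put
$$F_0=\|z\|^2+2z\cdot\zeta.$$

*The optimum.* In hindsight one can use regular modes of level $j$ on all complete frames, so that $w$ sums to zero on each. Use the neutral mode of level $j$ in the remaining slots, of which there are fewer than $4L$. This gives
$$V(\pi(t))\le\tfrac12\|z\|^2+\tfrac12\|z+2\zeta\|^2+\frac{4rL}t=F_0+2\|\zeta\|^2+\frac{4rL}t\le F_0+\frac{8rL}t.$$

*An arbitrary schedule.* Let $x_\tau$ be the site of the level used in slot $\tau$, and let $\bar x$ be the average of these sites. The average $y$-component is $\bar y=2z+2\zeta-\bar x$. Since $\frac12\|\bar y\|^2\ge z\cdot\bar y-\frac12\|z\|^2$,
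$$\frac1t\sum_{\tau\le t}\tfrac12\|x_\tau\|^2+\tfrac12\|\bar y\|^2\ge F_0+\frac1t\sum_{\tau\le t}\tfrac12\|x_\tau-z\|^2.$$
A deviation either has $\frac12\|x_\tau-z\|^2\ge r$ or pays the surcharge $r$ of a neutral mode. Hence
$$F(\bar v(t))\ge F_0+\frac{rD(t)}t+\frac{\|W(t)\|^2}{2t^2},$$
and (9) follows. ∎

The next lemma shows that the two positive terms in (9) cannot both be small. In Network A, a single schedule with few deviations must let $W$ oscillate. In Network B, a causal scheduler must act before it sees the sign that it needs to cancel.

**Lemma 5.**

1. In Network A, let $t_1$ be a multiple of $L$ with $2^{10}L\le t_1\le L/(8\rho)$. Every anytime scheduler, causal or not, satisfies
$$\sum_{t_1<t\le4t_1}\frac{\mathbb E\Delta(t)}t\ge\frac r{320}.\tag{10}$$
2. In Network B, every causal scheduler, anytime or not, has $\mathbb E\Delta(t)\ge r/25$ for $2^{10}L\le t\le L/\rho$. In particular, (10) holds there too.

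*Proof.* For part 1, work on $\Omega_j$. Consider a complete half-frame containing $d'$ deviations. Pair its slots as $(\tau,\tau+L/2)$. Each pair satisfies
$$|W(\tau)|+|W(\tau+L/2)|\ge|W(\tau+L/2)-W(\tau)|\ge L/4-d'.$$
The interval $(t_1,2t_1]$ contains at least $t_1/L-1$ complete half-frames. Therefore
$$\sum_{t_1<t\le2t_1}\frac{|W(t)|}L\ge\frac{t_1-L}8-\frac{D(2t_1)}2.$$
For $t\le2t_1$ we have
$$\frac{W(t)^2}{2t^2}\ge\frac{r|W(t)|}L-\frac{r^2t^2}{2L^2}\ge\frac{r|W(t)|}L-\frac r{64}.$$
Also $\sum_{2t_1<t\le4t_1}D(t)/t\ge D(2t_1)/2$. When we sum (9), the terms in $D(2t_1)$ cancel, leaving
$$\sum_{t_1<t\le4t_1}\Delta(t)\ge r\Big(\frac{t_1}8-\frac{t_1}{64}-25L\Big)\ge\frac{rt_1}{16}.$$
Divide by $4t_1$. Since $\Delta\ge0$ always and $\mathbb P(\Omega_j)\ge1/5$, we obtain (10).

For part 2, fix $t$ and condition on a value of $U$ in $\Omega_j$. At most $t/(2L)+2\le N$ frames of level $j$ meet $\{1,\dots,t\}$, so they use distinct coordinates. At least $t/(2L)-2$ of them are complete.

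For a complete frame $b$, let $W_b$ be the corresponding coordinate of $W(t)$. Let $X_b$ be the contribution to $W_b$ of the regular level-$j$ modes in the first half of that frame. Put $Y_b=X_b+\xi_{j,b}L/2$. By causality $X_b$ is independent of $\xi_{j,b}$, so $\mathbb E[|Y_b|\mid U]\ge L/2$.

A deviation adds a vector of $\ell_1$ norm at most $1/2$ to $W(t)$. It also omits at most one second-half contribution, of size $1/2$. Thus $\sum_b|W_b-Y_b|\le D(t)$. Using $W_b^2/(2t^2)\ge r|W_b|/t-r^2/2$ in (9), we get
$$\Delta(t)\ge\frac rt\sum_b|Y_b|-\frac{Nr^2}2-\frac{8rL}t.$$
The conditional expectation of the right side is at least $r(1/4-9L/t-\rho/4)\ge r/5$. Multiplying by $\mathbb P(\Omega_j)$ gives $r/25$. Finally, $\sum_{t_1<t\le4t_1}1/t\ge3/4$ gives (10). ∎

**Theorem 2** (lower bound). Let $\min\{M,T\}$ be sufficiently large. There are networks with at most $M$ states, satisfying Assumption 1 with $\kappa=1$, and stationary inputs obeying the SLLN, for which
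$$R(T)\ge c\ln\ln\min\{M,T\}$$
in each of the following senses.

1. The network has eight links, and the bound holds for every anytime scheduler, even one that knows all future states.
2. The network has $O((\ln\min\{M,T\})^{1/3})$ links, and the bound holds for every causal scheduler, even one that knows the input law and the evaluation time.

*Proof.* Take $A_1=1$ and $q=\lfloor\frac13\log_2\log_2\min\{M,T\}\rfloor$. The number of states, and all the times appearing in Lemma 5, are at most
$$A_{\Lambda+1}=(6\cdot2^{4q})^\Lambda\le2^{2^{3q}}\le\min\{M,T\}.$$
Apply (10) with $t_1=4^iL_j$, for $1\le j\le\Lambda$ and $5\le i\le(q-3)/2$. There are at least $q/4$ values of $i$, and the intervals $(t_1,4t_1]$ are pairwise disjoint. Since $\Lambda r=2^{-9}$,
$$R(T)\ge\Lambda\cdot\frac q4\cdot\frac r{320}\ge2^{-20}q.$$
Network A gives part 1. Network B, with $N=2^q$, gives part 2. ∎

Together, Theorems 1 and 2 show that Algorithm 1 is minimax optimal in $M$ and $T$, up to a constant factor, for fixed $\kappa$. Part 2 of Theorem 1 is also tight, and the bad epochs can be consecutive.

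**Corollary 2** (convergence time). For every sufficiently small $\eta>0$ there are a network satisfying Assumption 1 with $\kappa=1$ and a stationary input obeying the SLLN, such that every causal scheduler has
$$\mathbb E\Delta(t)\ge\eta\qquad\text{for all }\ 19/\eta\le t\le\eta^{-c/\eta}.$$

*Proof.* Use Network B with the largest $q$ for which $\rho^2\ge450\eta$. Choose $A_1=2^{i(q-10)}$, with $i$ uniform on $\{0,\dots,8\}$. This mixture is stationary. It obeys the SLLN because its components have the same limiting frequencies.

Each range in Lemma 5(2) spans a factor $2^{q-10}$, while $L_{j+1}/L_j=6\cdot2^{4q}\le2^{9(q-10)}$. The ranges of the nine components therefore cover $[2^{13}\rho^{-2},\rho^{-4\Lambda}]$. On this interval $\mathbb E\Delta(t)\ge r/225\ge\eta$. Since $450\eta\le\rho^2<1800\eta$, it contains the stated interval. ∎

**Corollary 3** (constraints). For all large $T$, there is an eight-link network satisfying the hypotheses of Corollary 1, with $\epsilon=0$ and $G=O(1)$, on which the left side of (8) is at least $c\ln\ln T$ for every anytime scheduler.

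*Proof.* Take Network A with $M=T$. Allow each mode to be combined with a correction $g$ from the grid of spacing $1/T$ in $[-1/2,1/2]^4$, including its corners. The correction subtracts $g$ from $(y,w)$ and adds $\|g\|^2/2$ to the power.

Each point $x$ of the cube is the mean of a random grid point $g$ with $\mathbb E\|g\|^2\le\|x\|^2+T^{-2}$. So every state is feasible on its own, and $f^\star(t)\le V(\pi(t))+T^{-2}$, where $V$ refers to Network A.

Given a schedule, let $(\bar p,\bar x)$ be its average outcome before correction, and let $\bar g$ be its average correction. Both $\bar x$ and $\bar g$ have norm at most $1$, so
$$f(t)+\|h(t)^+\|\ge\bar p+\tfrac12\|\bar g\|^2+\|\bar x-\bar g\|\ge\bar p+\tfrac12\|\bar x\|^2.$$
The bracket in (8) is thus at least $\Delta(t)-T^{-2}$, and Theorem 2 applies. ∎

### C. A Fixed Network

The networks above depend on $M$ and $T$. For a fixed network, Theorem 1 says that the errors $e_j$ are summable. In general nothing stronger holds.

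**Theorem 3** (every summable rate occurs). Let $F(v)=v^2/2$, with three states whose outcome sets are $\mathcal X_0=\{-1,1\}$, $\mathcal X_+=\{1\}$ and $\mathcal X_-=\{-1\}$. Let $a_2,a_3,\dots$ be nonnegative numbers with sum $1$. There is a stationary input obeying the SLLN on which every causal scheduler has $\mathbb E\Delta(t)\ge a_j/1152$ throughout epoch $j$, for all $j\ge2$.

*Proof.* Choose $j$ with probability $a_j$. Cut time into runs of length $L=2^{j+1}$ with a uniform phase, and give each run an independent uniform state. The input is stationary, and all three frequencies converge to $1/3$.

Condition on $j$, and let $L/2<t\le L$. The first run ends at a slot $s\in[t/2,3t/4]$ with probability at least $1/8$. Independently, with probability $2/9$, the first run has state $0$ and the second does not.

On this event $V(\pi(t))=0$. However, the last $t-s\ge t/4$ outcomes all equal one fair sign, which is independent of the earlier decisions. The conditional mean of $\Delta(t)$ is therefore at least $1/32$. The product of the three factors is $1/1152$. ∎

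This network also shows that the SLLN cannot replace stationarity in Theorem 1. Up to slot $T$, use an independent fair choice of $+$ or $-$ on each interval $(3\cdot4^i,4^{i+1}]$. Use state $0$ in all other slots, so that the SLLN holds. For $3.5\cdot4^i\le t\le4^{i+1}\le T$ we have $V(\pi(t))=0$, and the same argument gives $\mathbb E\Delta(t)\ge1/128$. Thus $R(T)=\Omega(\ln T)$ for every causal scheduler, which is the order of the trivial bound.

## VI. Conclusion

For stationary inputs and smooth convex objectives of time averages, the greedy algorithm of Li and Negi has a tracking guarantee that needs no mixing assumption. At fixed curvature its total error in logarithmic time is $O(\log\log\min\{M,T\})$, and no causal or anytime scheduler has a better worst-case order. We have not optimized the constants. It remains open whether the same lower bound holds with a fixed number of links for causal schedulers that know the evaluation time.

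## Appendix: Proof of Lemma 2

The case $B=1$ follows from (2), so let $B\ge2$. Write $\gamma=\kappa/t_0$ and $\bar\phi=\phi_{\pi_{\mathcal B}}$. By (2),
$$d_s:=V(\pi_{\mathcal B})-\bar\phi(\lambda_s)\ge0.$$
Let $\mathcal D=\sum_{s\in\mathcal B}d_s$. For a dyadic interval $I$, let $\bar\lambda_I$ be the mean price on $I$, and put
$$\sigma_I^2=\frac1{|I|}\sum_{s\in I}\|\lambda_s-\bar\lambda_I\|^2=\frac1{|I|^2}\sum_{\substack{s,s'\in I\\ s<s'}}\|\lambda_s-\lambda_{s'}\|^2,\qquad\mathcal E=\max_{1\le i\le b}\sum_{|I|=2^i}\sigma_I^2.$$
The mean of $\|\lambda_s-\lambda_\tau\|$ over $s,\tau\in I$ is at most $\sqrt2\,\sigma_I$.

**Step 1: Haar expansion.** For $|I|\ge2$, let $\chi_I$ equal $1$ on the first half $I'$ and $-1$ on the second half $I''$. Let $g_I=(\psi_{\pi_{I'}}-\psi_{\pi_{I''}})/2$, which is $(\nu_I/|I|)$-Lipschitz. Telescoping over the dyadic intervals that contain $\tau$ gives
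$$\phi_{m(\tau)}=\bar\phi+\sum_{I\ni\tau}\chi_I(\tau)g_I.\tag{11}$$
Since $\chi_I$ sums to zero,
$$\sum_{\tau\in I}\chi_I(\tau)g_I(\lambda_\tau)=\sum_{\tau\in I}\chi_I(\tau)\big[g_I(\lambda_\tau)-g_I(\bar\lambda_I)\big]\le\nu_I\sigma_I.$$
Applying Cauchy–Schwarz to the intervals of each length, we obtain
$$\sum_{\tau\in\mathcal B}\phi_{m(\tau)}(\lambda_\tau)\le BV(\pi_{\mathcal B})-\mathcal D+S\sqrt{\mathcal E}.\tag{12}$$

**Step 2: the variance of the price.** Fix a dyadic interval $J$. For $s,\tau\in J$ let
$$a(s,\tau)=\mathbb 1_{\{s\le\tau\}}\,\frac{\max J-\tau}{|J|}\in[0,1].$$
Summing (4) over all pairs $s<s'$ in $J$ gives
$$\sigma_J^2\le\frac{2\gamma}{|J|}\sum_{s,\tau\in J}a(s,\tau)\big[\phi_{m(\tau)}(\lambda_\tau)-\phi_{m(\tau)}(\lambda_s)\big]+4\gamma^2|J|.$$
Insert (11) and use $\bar\phi(\lambda_\tau)-\bar\phi(\lambda_s)\le d_s$. Then
$$\sigma_J^2\le2\gamma\sum_{s\in J}d_s+2\gamma\sum_IP(I,J)+4\gamma^2|J|,\tag{13}$$
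where
$$P(I,J)=\frac1{|J|}\sum_{s\in J}\sum_{\tau\in I\cap J}a(s,\tau)\chi_I(\tau)\big[g_I(\lambda_\tau)-g_I(\lambda_s)\big].$$

We claim that, for any two lengths $2^i$ and $2^l$,
$$\sum_{|I|=2^i}\ \sum_{|J|=2^l}|P(I,J)|\le3\sqrt{Z_i\mathcal E}.\tag{14}$$
Only nested pairs contribute.

*Case $J\subseteq I$.* The Lipschitz bound gives $|P(I,J)|\le\sqrt2\,\nu_I(|J|/|I|)\sigma_J$. There are $|I|/|J|$ such intervals $J$ in $I$, so their total is at most $\sqrt2\,\nu_I(\sum_{J\subseteq I}\sigma_J^2)^{1/2}$. Cauchy–Schwarz over $I$ gives (14).

*Case $I\subsetneq J$.* The terms with $s$ after $I$ vanish. The terms with $s\in I$ contribute at most $\sqrt2(|I|/|J|)\nu_I\sigma_I\le\nu_I\sigma_I$. For $s$ before $I$, write
$$g_I(\lambda_\tau)-g_I(\lambda_s)=\big[g_I(\lambda_\tau)-g_I(\bar\lambda_I)\big]+\big[g_I(\bar\lambda_I)-g_I(\lambda_s)\big].$$
The first bracket contributes at most $\nu_I\sigma_I$. For the second bracket, use
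$$\sum_{\tau\in I}a(s,\tau)\chi_I(\tau)=\frac{|I|^2}{4|J|}$$
together with
$$\frac1{|J|}\sum_{s\in J}\|\bar\lambda_I-\lambda_s\|\le\|\bar\lambda_I-\bar\lambda_J\|+\sigma_J\le2\sqrt{|J|/|I|}\;\sigma_J.$$
Altogether,
$$|P(I,J)|\le2\nu_I\sigma_I+\tfrac12\nu_I\sqrt{|I|/|J|}\;\sigma_J.$$
Each $I$ lies in exactly one $J$ of the given length, and the sum of $(|I|/|J|)\sigma_J^2$ over these pairs is $\sum_J\sigma_J^2\le\mathcal E$. Cauchy–Schwarz again gives (14).

**Step 3: cancelling the dual suboptimality.** Sum (13) over all $J$ of the length that attains $\mathcal E$. By (14),
$$\mathcal E\le2\gamma\mathcal D+6\gamma S\sqrt{\mathcal E}+4\gamma^2B.$$
Since $6\gamma S\sqrt{\mathcal E}\le\mathcal E/2+18\gamma^2S^2$, it follows that
$$\mathcal E\le4\gamma\mathcal D+36\gamma^2S^2+8\gamma^2B.$$
Hence
$$S\sqrt{\mathcal E}\le\frac{\mathcal E}{4\gamma}+\gamma S^2\le\mathcal D+10\gamma S^2+2\gamma B.$$
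Substituting this into (12) cancels $\mathcal D$ and proves the lemma. ∎

## References

[1] Q. Li and R. Negi, "Scheduling in wireless networks under uncertainties: A greedy primal-dual approach," arXiv:1001.2050, 2010.

[2] L. Tassiulas and A. Ephremides, "Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks," *IEEE Trans. Automatic Control*, 1992.

[3] A. L. Stolyar, "Maximizing queueing network utility subject to stability: Greedy primal-dual algorithm," *Queueing Systems*, 2005.

[4] M. J. Neely, "Optimal convergence and adaptation for utility optimal opportunistic scheduling," arXiv:1710.01342, 2017.

[5] M. J. Neely, "A converse result on convergence time for opportunistic wireless scheduling," arXiv:2001.01031, 2020.

[6] S. Balseiro, H. Lu and V. Mirrokni, "The best of many worlds: Dual mirror descent for online allocation problems," arXiv:2011.10124, 2020.

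[7] L. Liao, Y. Gao and C. Kroer, "Nonstationary dual averaging and online fair allocation," arXiv:2202.11614, 2022.

[8] M. J. Neely, "Universal scheduling for networks with arbitrary traffic, channels, and mobility," *Proc. IEEE CDC*, 2010.

[9] U. Krengel, "On the speed of convergence in the ergodic theorem," *Monatshefte für Mathematik*, 1978.

[10] A. Drucker, "High-confidence predictions under adversarial uncertainty," *ACM Trans. Computation Theory*, 2013.

[11] M. Qiao and G. Valiant, "A theory of selective prediction," *Proc. COLT*, 2019.

[12] M. Qiao and G. Valiant, "Exponential weights algorithms for selective learning," arXiv:2106.15662, 2021.

[13] R. L. Jones, I. V. Ostrovskii and J. M. Rosenblatt, "Square functions in ergodic theory," *Ergodic Theory and Dynamical Systems*, 1996.

[14] Y. Nesterov, *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[15] F. Spitzer, *Principles of Random Walk*, 2nd ed. Springer, 1976.
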